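\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Dc}{\mathcal D}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\MOD}{\mathrm{MOD}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{Learning a Program over a Solvable Group: Queries, Fitting Length, and a Threshold at Width Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

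\begin{document}
\maketitle

\begin{abstract}
We study learning, from queries, a function computed by a program or an expression over a fixed finite group.
Permutation branching programs of width three, and those of width four that use only even permutations, have been known since 1997 to be learnable in polynomial time from membership and equivalence queries.
Width five is cryptographically hard, by Barrington's theorem.
We settle the remaining case.
If learning parity with noise (LPN) is hard at some constant noise rate, then permutation branching programs of width four cannot be learned in polynomial time.
This holds for every hypothesis class, for weak prediction, and for queries that return the whole permutation.
For the symmetric groups $S_w$, learnability therefore ends at $w=3$, one step before solvability does.

More generally, every solvable group of Fitting length at least three is hard, under LPN over a prime field determined by the group.
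Together with the known algorithms, this classifies the solvable groups with abelian Sylow subgroups and the solvable groups of order less than $72$.
We also classify circuits of $\MOD_m$ gates of depth $h$: under constant-noise LPN, they are learnable from queries if and only if $h=1$ or $m$ is a prime power.
In particular, $\MOD_6$ circuits of depth two are hard.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A program over a finite group reads input bits one at a time and multiplies the group elements that they select.
Its power depends on the structure of the group.
Nilpotent groups give polynomials of bounded degree, solvable groups give constant-depth circuits of modular gates, and every non-solvable group gives all of $\mathsf{NC}^1$ \citep{Bar89,BST90}.
Which part of this structure decides whether the program can be learned?

The two ends of the scale are understood.
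\citet{BBTV97} proved that programs over $S_3$ and over $A_4$ are exactly learnable in polynomial time from membership and equivalence queries.
Programs over $S_5$ simulate Boolean formulas, which cannot be learned with queries under standard cryptographic assumptions \citep{AK95,Kha93}.
A program over $S_w$ is a permutation branching program of width $w$, so these results leave one width undecided:
\begin{quote}
\emph{Are permutation branching programs of width four learnable in polynomial time from membership and equivalence queries?}
\end{quote}
\citet{GTT06} took up the question for all finite groups.
They showed that nilpotent groups are easy and non-solvable groups are hard, and obtained partial results for solvable groups.
To our knowledge the case of $S_4$ has remained open.

\paragraph{The obstacle.}
The standard way to make queries useless is due to \citet{AK95}.
Examples carry digital signatures, and the target outputs $0$ on every input that is not correctly signed.
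For this the target must compute a conjunction of polynomially many local checks.
Programs of polynomial length over a solvable group are conjectured to be unable to compute long conjunctions \citep{BST90}.
Some obstacle of this kind must be real, since programs over $S_3$ and $A_4$ are learnable.

\paragraph{A secret filter.}
The target does not have to reject every unsigned input.
It only has to reject those that the learner can find.
We therefore hide in the target about $\log^2n$ random tests, each of which reads three parities of the input.
A correctly signed input passes all of them, and any fixed incorrect input passes with probability $n^{-\Omega(\log n)}$.
One non-central chief factor of the group lets a program of polynomial length compute any function of $O(\log n)$ arguments.
The group $S_4$ has two such factors, one acting on the other, and together they can combine $\log^2n$ tests.

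\subsection{Our results}

The lower bounds concern distribution-free learning and place no restriction on the hypotheses.
Some complexity assumption is necessary, since all our classes are PAC learnable if $\mathsf P=\mathsf{NP}$.
We assume only that LPN with constant noise is hard for polynomial-time algorithms (Definition~\ref{def:lpn}).

\paragraph{1. Width four is hard (Theorem~\ref{thm:width}).}
Under LPN over $\F_2$, permutation branching programs of width $w$ are learnable from membership and equivalence queries if and only if $w\le3$.
For $w\ge4$ they cannot even be weakly predicted.

\paragraph{2. Fitting length three is hard (Theorem~\ref{thm:fitting}).}
The lower bound holds for programs and for expressions over every solvable group of Fitting length at least three, even when a query returns the value of the target in the group.
Groups with a nilpotent commutator subgroup are learnable.
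These two cases cover all solvable groups with abelian Sylow subgroups and all solvable groups of order less than $72$ (Corollary~\ref{cor:classification}).
They do not cover all solvable groups; Section~\ref{sec:discussion} describes what remains.

\paragraph{3. Modular circuits (Theorem~\ref{thm:circuits}).}
Circuits of $\MOD_m$ gates of depth $h$ are learnable from queries if and only if $h=1$ or $m$ is a prime power.
Three layers of alternating prime moduli are also hard.
Circuits of depth two with a top gate of prime modulus are learnable \citep{BBTV97}, so that result extends neither to a top gate of modulus $6$ nor to a third layer.

\subsection{Related work}

\paragraph{Learning programs.}
The algorithms for $S_3$ and $A_4$ rest on learning multiplicity automata \citep{BBTV97,BBBKV00}.
\citet{GTT06} and \citet{GT09} study the algebraic reach of these methods.
Our positive statements follow from them, and we include proofs only for completeness.
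Branching programs that need not be permutations contain DNF formulas already at width three \citep{EKR95}, so conjunctions are no obstacle there.

\paragraph{Hardness with queries.}
Signing the examples, and placing the verifier's computation in the input, are ideas of \citet{AK95}.
Our random test is the quadratic consistency test of the Hadamard proof system of \citet{ALMSS98}.
\citet{BIPSW18} propose pseudorandom functions that mix the moduli $2$ and $3$, with a weak candidate of depth two and a strong candidate of depth three.
These give hardness of learning under new conjectures about the candidates themselves, and the depth-two candidate is not secure against queries.

\paragraph{Short conjunctions.}
Conjunctions of subexponential size from modular gates appear in \citet{BBR94}.
\citet{IKK20}, \citet{Wei20} and \citet{IKKW20} construct them over solvable groups, in order to prove that solving equations is hard under the Exponential Time Hypothesis.
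The last of these papers covers every group of Fitting length at least three.
Lemma~\ref{lem:gate} is a version of that construction with arbitrary gates in place of conjunctions, and it uses iterated commutators in the same way.
Our depth-two circuits adapt the construction of \citet{IKK22}, with two moduli of very different sizes.
Probabilistic modular circuits for conjunction are studied by \citet{HK10} and \citet{IKK22}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the models.
Section~\ref{sec:filter} gives a family of functions that is hard to predict with queries.
Section~\ref{sec:gates} builds gates inside solvable groups.
Sections~\ref{sec:threshold} and~\ref{sec:circuits} derive the results for groups and for circuits, and Section~\ref{sec:discussion} lists open problems.
Appendix~\ref{app:external} states the external results we use, and the other appendices contain the proofs.

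\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$.
We write $[\phi]\in\{0,1\}$ for the truth value of $\phi$.
A function of $n$ is \emph{negligible} if it is $n^{-\omega(1)}$.
Groups, primes, moduli and depths are constants.

\subsection{Groups, programs and circuits}

Let $G$ be a finite group, with commutator subgroup $G'$.
An \emph{expression} over $G$ is a word whose letters are variables $y_1,\dots,y_N$ and elements of $G$.
It computes a function $G^N\to G$.
The inverse $y^{-1}$ abbreviates $y^{|G|-1}$.
A \emph{program} over $G$ is a sequence of instructions $(i,g,g')$.
On input $x\in\{0,1\}^N$, an instruction yields $g$ if $x_i=0$ and $g'$ if $x_i=1$, and the program outputs the ordered product of these elements.
The size of an expression or a program is its length.

A program $P$ together with an accepting set $A\subseteq G$ computes the Boolean function $[P(x)\in A]$.
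For $G=S_w$ this is a \emph{permutation branching program of width $w$}.

A $\MOD_m$ gate outputs $1$ if the sum of its input bits, modulo $m$, lies in a set attached to the gate.
Repeated wires are allowed.
The class $\CC_h[m]$ consists of the circuits of such gates of depth at most $h$.
The class $\MOD_{p'}\circ\MOD_p\circ\MOD_q$ consists of the circuits with three layers of the given moduli, listed from the output.
The size of a circuit counts its gates and wires.

The \emph{Fitting length} of a solvable group is the least length of a series of normal subgroups with nilpotent factors.
Let $\gamma_\infty(G)$ be the smallest normal subgroup with nilpotent quotient.
Then $G$ has Fitting length at least three exactly when $\gamma_\infty(G)$ is not nilpotent.
For example, $\gamma_\infty(S_4)=A_4$.

A \emph{chief series} is a maximal chain of normal subgroups.
In a solvable group each of its factors is a vector space over some $\F_p$, on which $G$ acts irreducibly by conjugation.
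We also use that a normal $p$-subgroup acts trivially on every irreducible module in characteristic $p$, because its fixed vectors form a nonzero submodule.

\subsection{Learning with queries}

The learner is told the number of variables $N$ and a bound $S$ on the size of the target $f$.
A \emph{query} at $x$ returns $f(x)$.
It is called a membership query when $f$ is Boolean, and an evaluation query when $f$ takes values in a group.
An \emph{equivalence query} submits a hypothesis, given as an arbitrary circuit, and returns a point where it differs from $f$, if there is one.
We call a class \emph{learnable} if an algorithm using both kinds of queries identifies every target exactly, in time polynomial in $N+S$.

\begin{definition}[Weak prediction]
\label{def:weak}
A \emph{predictor} may query $f$ and draw examples $(x,f(x))$ with $x\sim\Dc$.
It then receives a fresh point $x^*\sim\Dc$ and, with no further queries, guesses $f(x^*)$.
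A class is \emph{weakly predictable} if there are a randomized predictor and a constant $\kappa$ such that, for every target and every $\Dc$, the predictor runs in time $T=(N+S)^\kappa$ and is correct with probability at least $1/2+1/T$.
\end{definition}

Every learnable class is PAC learnable with queries \citep{Ang88}, and hence weakly predictable.
We always stop a predictor at its time bound, whatever answers it receives.

\subsection{The hardness assumption}

\begin{definition}[Learning parity with noise]
\label{def:lpn}
Let $q$ be a prime and let $\eta\in(0,1/2)$ be a rational constant.
For $s\in\F_q^n$, each call to the oracle $O_s$ returns a fresh pair $(a,\langle a,s\rangle+e)$.
Here $a\in\F_q^n$ is uniform and, independently, $e$ is $0$ with probability $1-\eta$ and is otherwise uniform in $\F_q\setminus\{0\}$.
The assumption $\LPN_q(\eta)$ says that, for uniform $s$, no probabilistic polynomial-time algorithm distinguishes $O_s$ with non-negligible advantage from an oracle that returns uniform pairs.
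\end{definition}

For $q=2$ this is the usual LPN assumption \citep{BFKL93}.
We ignore the exponentially small error of sampling these distributions from fair coins.

\section{A secret filter for queries}
\label{sec:filter}

Fix a prime $q$.
A \emph{test} on $\F_q^N$ is a function
\[
 t(x)=[\,\ell_1(x)\ell_2(x)=\ell_3(x)\,],
\]
where $\ell_1,\ell_2,\ell_3$ are affine forms.
A \emph{decoder} is a function $\Dec\colon\{0,1\}^R\to\{0,1\}$.
It has \emph{error $\delta$ at noise $\eta$} if the following holds for both $b\in\{0,1\}$: on independent bits, each different from $b$ with probability at most $\eta$, it outputs $b$ with probability at least $1-\delta$.
Our hard targets are the functions $\F_q^N\to\{0,1\}$ of the form
\begin{equation}
\label{eq:target}
 f(x)=\Dec\big([\lambda_1(x)=1],\dots,[\lambda_R(x)=1]\big)\cdot\prod_{j=1}^r t_j(x),
\end{equation}
where the $\lambda_i$ are linear forms and the $t_j$ are tests.

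\begin{theorem}[Filtered decoders are hard to predict]
\label{thm:filter}
Suppose that one-way functions exist.
There is a polynomially bounded, polynomial-time computable function $N=N(n)$ with the following property.

Let $\eta$ be any constant for which $\LPN_q(\eta)$ holds.
Let $R=R(n)$ be polynomial-time computable, with $R\le n/q$ for large $n$, and let $r=r(n)$.
For each $n$ fix a decoder on $R$ bits with error $\delta=\delta(n)$ at noise $\eta$.
Consider a predictor that runs in time polynomial in $n$ and uses at most $T=T(n)$ examples and at most $T$ queries in $\F_q^N$.
Then there is a negligible function $\nu$ such that, for all large $n$, some target of the form~\eqref{eq:target} and some distribution on $\{0,1\}^N$ make the predictor correct with probability at most
\[
 \tfrac12+(T+1)\,\delta+T\,(3/4)^r+\nu(n).
\]
\end{theorem}

The proof is in Appendix~\ref{app:filter}.
One-way functions follow from LPN (Fact~\ref{fact:owf}).
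We list them separately to make clear that $N$ does not depend on $\eta$, $R$ or $r$.

\paragraph{Idea of the proof.}
To make an example with hidden bit $b$, collect $R$ LPN vectors whose noisy label is $b$.
Anyone who knows the secret can decode $b$, and to everyone else the vectors look independent of $b$.
Sign the list of vectors, and let the example consist of the wire values of the signature verifier together with their pairwise products.
Every such point passes every test that we draw.
Any other fixed point fails a random test with probability at least $1/4$.
As long as all incorrect queries are rejected, the learner sees nothing that depends on the tests, so choosing its queries adaptively does not help.
A correctly signed query repeats a list whose label the learner already has, unless it contains a forgery.

\paragraph{Takeaway.}
A class is hard to learn with queries if it can make both $\delta$ and $(3/4)^r$ smaller than any given inverse power of the size of the target.

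\section{Gates from chief factors}
\label{sec:gates}

We next show that a non-central chief factor supports arbitrary gates, at a cost exponential in the fan-in.

\begin{lemma}[One layer]
\label{lem:gate}
Let $G$ be a finite solvable group and let $U$ be a normal subgroup that is not nilpotent.
There are a normal subgroup $C$ of $G$ with $U\not\le C$, an element $z\ne1$ of $G$, and a constant $c$ such that the following holds.
For every $k\ge1$ and every $\Phi\colon(G/C)^k\to\{0,1\}$, some expression of length at most $c^k$ computes
\[
 (y_1,\dots,y_k)\longmapsto z^{\Phi(y_1C,\dots,y_kC)}
\]
on all of $G^k$.
\end{lemma}

Call $f\colon\F_q^N\to\{0,1\}$ a \emph{two-layer function of fan-in $k$} if it is a Boolean function of at most $k$ bits, each of which is a function of at most $k$ affine forms.

\begin{proposition}[Two layers]
\label{prop:two}
Let $G$ be a finite solvable group of Fitting length at least three.
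There are a prime $q$, a homomorphism $\chi$ from $G$ onto the additive group of $\F_q$, an element $z\ne1$ of $G$, and a constant $c$ such that the following holds.
For every two-layer function $f\colon\F_q^N\to\{0,1\}$ of fan-in $k\ge1$, some expression of length at most $c^k(N+1)$ computes
\[
 (y_1,\dots,y_N)\longmapsto z^{f(\chi(y_1),\dots,\chi(y_N))}
\]
on all of $G^N$.
\end{proposition}

The proofs are in Appendix~\ref{app:gates}.

\paragraph{Idea of the proof.}
On a chief factor $K/L$, concatenating words adds linear maps, and substituting one word into another composes them.
Irreducibility then gives a word that keeps a chosen vector when a variable acts in a prescribed way, and sends it to zero otherwise.
Such words express every truth table, but only modulo $L$.
That is not enough, since an evaluation query would reveal the uncontrolled part of the value.
We choose the lowest factor on which $U$ acts nontrivially, and then an iterated commutator removes all dependence on $L$.
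When $U=\gamma_\infty(G)$, the quotient $G/C$ is still not nilpotent, and the lemma applies to it again.

\paragraph{Why it is true: the group $S_4$.}
Let $V_4\le A_4$ be the Klein four-group, let $\tau=(1\,2\,3)$, and put
\[
 \alpha(y,X)=(X\,yXy^{-1})^2,\qquad \beta(y,X)=X\cdot yXy^{-1}\cdot y^2Xy^{-2}.
\]
For $X\in A_4$, the value $\alpha(y,X)$ is congruent modulo $V_4$ to $X$ if $y$ is even, and to $1$ if $y$ is odd.
So the word $\tau^{-1}\alpha(y_1,\alpha(y_2,\dots,\alpha(y_k,\tau)\dots))$ takes values in $A_4$, and it lies in $V_4$ exactly when all $y_i$ are even.
For $X\in V_4$, the value $\beta(y,X)$ is $X$ if $y\in V_4$, and is $1$ if $y\in A_4\setminus V_4$.
Nest $\beta$ to depth $k$, starting from an involution in $V_4$, and substitute a word of the first kind for each $y$.
The result has length $O(12^k)$ and checks that $k^2$ permutations are all even.

\paragraph{Takeaway.}
At polynomial length, one layer combines $O(\log n)$ tests and two layers combine $\log^2n$ of them.
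The second number makes the error of the filter negligible.

\section{Solvable groups and the threshold at width four}
\label{sec:threshold}

\begin{theorem}[Fitting length three is hard]
\label{thm:fitting}
Let $G$ be a finite solvable group of Fitting length at least three.
There are a prime $q$ dividing $|G/G'|$ and an element $z\ne1$ of $G$ with the following property.
If $\LPN_q(\eta)$ holds for some $\eta$, then neither expressions nor programs over $G$ are weakly predictable.
This holds even for targets that take only the values $1$ and $z$.
\end{theorem}

For comparison we record what multiplicity automata give; compare \citet{BBTV97} and \citet{GTT06}.

\begin{proposition}[The learnable side]
\label{prop:easy}
Let $G$ be a finite group.
\begin{enumerate}[label=(\alph*)]
\item If $G'$ is a $p$-group, then the Boolean functions $[P(x)\in A]$, where $A\subseteq G$ and $P$ is a program or an expression over $G$, are learnable.
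\item If $G'$ is nilpotent, then programs and expressions over $G$ are learnable from evaluation and equivalence queries.
\end{enumerate}
\end{proposition}

The two statements meet between $S_3$ and $S_4$.

\begin{theorem}[The threshold]
\label{thm:width}
Assume $\LPN_2(\eta)$ for some $\eta$.
Permutation branching programs of width $w$ are learnable from membership and equivalence queries if and only if $w\le3$.
For $w\ge4$ they are not weakly predictable.
This remains so if acceptance depends only on the image of one start state, and if examples and queries reveal the whole permutation.
\end{theorem}

\begin{corollary}
\label{cor:classification}
Let $G$ be a finite solvable group that has abelian Sylow subgroups or has order less than $72$.
Assume that for each prime $q$ dividing $|G/G'|$, $\LPN_q(\eta)$ holds for some $\eta$.
Then expressions over $G$ are learnable from evaluation and equivalence queries if and only if $G'$ is nilpotent.
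The same holds for programs.
\end{corollary}

The proofs are in Appendix~\ref{app:threshold}.

\paragraph{Idea of the proof.}
Put $k=\lceil\log n\rceil$, and use $k^2$ tests and $k^2$ LPN vectors in~\eqref{eq:target}.
The filter is a conjunction of $k$ conjunctions of $k$ tests.
The decoder is a majority of $k$ majorities of $k$ bits.
Both have error $2^{-\Omega(k^2)}$, and their product is a two-layer function of fan-in $3k$.
Proposition~\ref{prop:two} computes it in polynomial length.

\paragraph{Takeaway.}
Solvability does not imply learnability.
Allowing odd permutations in a program of width four turns a learnable class into a hard one.

\section{Modular circuits}
\label{sec:circuits}

Three layers of modular gates can compute the two-layer functions above.
A circuit of depth two needs a different construction, which uses two primes in its output gate.

\begin{theorem}[Classification of modular circuits]
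\label{thm:circuits}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $m\ge2$ and $h\ge1$.
Assume that, for some prime $q$ dividing $m$, $\LPN_q(\eta)$ holds for every $\eta$.
Then $\CC_h[m]$ is learnable if $h=1$ or $m$ is a prime power, and otherwise it is not weakly predictable.
\item Let $p',p,q$ be primes with $p'\ne p$ and $p\ne q$.
If $\LPN_q(\eta)$ holds for some $\eta$, then $\MOD_{p'}\circ\MOD_p\circ\MOD_q$ is not weakly predictable.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:circuits}.

\paragraph{Idea of the proof.}
Let $p$ and $q$ be distinct primes dividing $m$.
Take a constant power $D$ of $q$ and a power $E$ of $p$ close to $\sqrt D\log n$, and use $r=DE-1$ tests.
No test fails exactly when the number of failures is divisible by both $D$ and $E$.
The output gate checks one of these conditions modulo $q$ and the other modulo $p$.
Each check needs $n^{O(D)}$ gates, while the filter has error $n^{-\Omega(D^{3/2})}$.
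Given a polynomial-time learner, we choose $D$ so large that the second exponent dominates its running time.

\paragraph{Takeaway.}
With a fixed modulus, two layers and two distinct prime factors already make queries insufficient.

\section{Discussion and open problems}
\label{sec:discussion}

Under LPN, learnability from queries is now determined for permutation branching programs of every width, and for $\MOD_m$ circuits of every modulus and depth.
We leave three questions open.

\paragraph{1. The remaining groups.}
We do not classify the groups of Fitting length two whose commutator subgroup is not nilpotent.
The group $S_3\wr S_2$, of order $72$, is one of the smallest.
For these groups our construction has only one layer, and the error of the filter is only inverse polynomial.
Is a nilpotent commutator subgroup necessary for learnability?

\paragraph{2. The uniform distribution.}
Our hard distributions are supported on signed inputs.
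Does a standard assumption make programs over $S_4$ hard to learn with queries under the uniform distribution?

\paragraph{3. The degree of hardness.}
Over $S_4$ our filter uses $O(\log^2n)$ tests, so the argument cannot give more than a quasi-polynomial lower bound, even from a stronger form of LPN.
Can width four be learned in quasi-polynomial time?

\begin{thebibliography}{99}
\small

\bibitem[Angluin(1988)]{Ang88}
D.~Angluin. Queries and concept learning. \emph{Machine Learning}, 2:319--342, 1988.

\bibitem[Angluin and Kharitonov(1995)]{AK95}
D.~Angluin and M.~Kharitonov. When won't membership queries help? \emph{Journal of Computer and System Sciences}, 50, 1995.

\bibitem[Arora et~al.(1998)]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45, 1998.

\bibitem[Barrington(1989)]{Bar89}
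D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathsf{NC}^1$. \emph{Journal of Computer and System Sciences}, 38, 1989.

\bibitem[Barrington et~al.(1990)]{BST90}
D.~A.~M. Barrington, H.~Straubing, and D.~Th\'erien. Non-uniform automata over groups. \emph{Information and Computation}, 89, 1990.

\bibitem[Barrington et~al.(1994)]{BBR94}
D.~A.~M. Barrington, R.~Beigel, and S.~Rudich. Representing Boolean functions as polynomials modulo composite numbers. \emph{Computational Complexity}, 4, 1994.

\bibitem[Beimel et~al.(2000)]{BBBKV00}
A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{Journal of the ACM}, 47, 2000.

\bibitem[Bergadano et~al.(1997)]{BBTV97}
F.~Bergadano, N.~H. Bshouty, C.~Tamon, and S.~Varricchio. On learning branching programs and small depth circuits. In \emph{EuroCOLT}, 1997.

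\bibitem[Blum et~al.(1993)]{BFKL93}
A.~Blum, M.~Furst, M.~Kearns, and R.~J. Lipton. Cryptographic primitives based on hard learning problems. In \emph{CRYPTO}, 1993.

\bibitem[Boneh et~al.(2018)]{BIPSW18}
D.~Boneh, Y.~Ishai, A.~Passel\`egue, A.~Sahai, and D.~J. Wu. Exploring crypto dark matter: New simple PRF candidates and their applications. In \emph{TCC}, 2018.

\bibitem[Erg\"un et~al.(1995)]{EKR95}
F.~Erg\"un, S.~R. Kumar, and R.~Rubinfeld. On learning bounded-width branching programs. In \emph{COLT}, 1995.

\bibitem[Gavald\`a et~al.(2006)]{GTT06}
R.~Gavald\`a, P.~Tesson, and D.~Th\'erien. Learning expressions and programs over monoids. \emph{Information and Computation}, 204, 2006.

\bibitem[Gavald\`a and Th\'erien(2009)]{GT09}
R.~Gavald\`a and D.~Th\'erien. An algebraic perspective on Boolean function learning. In \emph{ALT}, 2009.

\bibitem[Goldreich(2004)]{Gol04}
O.~Goldreich. \emph{Foundations of Cryptography, Volume II: Basic Applications}. Cambridge University Press, 2004.

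\bibitem[Hansen and Kouck\'y(2010)]{HK10}
K.~A. Hansen and M.~Kouck\'y. A new characterization of $\mathsf{ACC}^0$ and probabilistic $\mathsf{CC}^0$. \emph{Computational Complexity}, 19, 2010.

\bibitem[Idziak et~al.(2020a)]{IKK20}
P.~M. Idziak, P.~Kawa{\l}ek, and J.~Krzaczkowski. Intermediate problems in modular circuits satisfiability. In \emph{LICS}, 2020.

\bibitem[Idziak et~al.(2020b)]{IKKW20}
P.~M. Idziak, P.~Kawa{\l}ek, J.~Krzaczkowski, and A.~Wei{\ss}. Equation satisfiability in solvable groups. arXiv:2010.11788, 2020.

\bibitem[Idziak et~al.(2022)]{IKK22}
P.~M. Idziak, P.~Kawa{\l}ek, and J.~Krzaczkowski. Complexity of modular circuits. In \emph{LICS}, 2022. arXiv:2106.02947.

\bibitem[Kharitonov(1993)]{Kha93}
M.~Kharitonov. Cryptographic hardness of distribution-specific learning. In \emph{STOC}, 1993.

\bibitem[Rompel(1990)]{Rom90}
J.~Rompel. One-way functions are necessary and sufficient for secure signatures. In \emph{STOC}, 1990.

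\bibitem[Wei{\ss}(2020)]{Wei20}
A.~Wei{\ss}. Hardness of equations over finite solvable groups under the exponential time hypothesis. In \emph{ICALP}, 2020. arXiv:2002.10145.

\end{thebibliography}

\appendix

\section{External results used in the proofs}
\label{app:external}

\begin{fact}[{\citealp{Rom90}; see \citealp[Chapter~6]{Gol04}}]
\label{fact:sign}
If one-way functions exist, there is a polynomial-time signature scheme with the following properties.
Signing is stateless.
Verification is deterministic and accepts every honestly generated signature.
No probabilistic polynomial-time algorithm, given the verification key and a signing oracle, outputs with non-negligible probability an accepted signature for a message that it has not submitted to the oracle.
\end{fact}
\noindent\emph{Used in} Theorem~\ref{thm:filter}.

\begin{fact}[{see \citealp{BFKL93}}]
\label{fact:owf}
If $\LPN_q(\eta)$ holds, then one-way functions exist.
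\end{fact}
\noindent
The argument is the same for every $q$.
Fix $\eta<\eta'<1/2$.
Consider the map from random coins to $n^2$ samples of $O_s$, for a uniform $s$, with the noise reset to zero in the exponentially rare event that its weight exceeds $\eta'n^2$.
For every output, some secret satisfies at least a fraction $1-\eta'$ of the equations.
A uniformly labeled sample has such a secret with probability at most $q^n\exp(-2(1/2-\eta')^2n^2)$.
So an inverter for this map yields a distinguisher.
\emph{Used in} Theorems~\ref{thm:fitting} and~\ref{thm:circuits}.

\begin{fact}[{\citealp{BBBKV00}}]
\label{fact:automata}
Fix a finite field $\F$ and a finite alphabet $\Sigma$.
The functions $\Sigma^N\to\F$ of the form $\sum_{j=1}^t\prod_{i=1}^N\varphi_{j,i}(x_i)$, with arbitrary $\varphi_{j,i}\colon\Sigma\to\F$, can be identified exactly from queries and equivalence queries in time polynomial in $N$ and $t$.
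The hypotheses are multiplicity automata, which can be evaluated in polynomial time.
\end{fact}
\noindent\emph{Used in} Proposition~\ref{prop:easy} and Theorem~\ref{thm:circuits}(a).

\section{Proofs for Section~\ref{sec:filter}: the secret filter}
\label{app:filter}

\subsection{Valid points and random tests}

Fix a signature scheme as in Fact~\ref{fact:sign}, with security parameter $n$ and messages of $n^2$ bits.
We may assume that all signatures have the same length, polynomial in $n$.
From a verification key we can compute in polynomial time a circuit $V$ of binary NAND gates that accepts exactly the correctly signed pairs $(\mu,\sigma)$.
By adding dummy gates, we make the total number of its inputs and gates a fixed polynomial $n'=n'(n)$.
Put $N=n'+(n')^2$.
This number depends only on $n$ and the scheme.

Write a point of $\F_q^N$ as $x=(\xi,\Xi)$.
The vector $\xi$ has one coordinate for each input and each gate of $V$, and $\Xi$ is an $n'\times n'$ matrix.
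Let $e_1,e_2,\dots$ be the following affine forms in $x$:
\begin{itemize}
\item $\Xi_{ii}-\xi_i$, for every $i$;
\item $\xi_l+\Xi_{ij}-1$, for every gate $l$ with inputs $i$ and $j$;
\item $\xi_{\mathrm{out}}-1$, for the output gate.
\end{itemize}
Call $x$ \emph{valid} if $\Xi=\xi\xi^{\mathsf T}$ and all these forms vanish at $x$.
In a valid point $\xi_i^2=\xi_i$, so all coordinates lie in $\{0,1\}$.
The vector $\xi$ then records an accepting computation of $V$ on some pair $(\mu,\sigma)$, and we call $\mu$ the \emph{message} of $x$.
Conversely, each accepted pair determines a valid point $x(\mu,\sigma)$.
Validity can be checked, and $x(\mu,\sigma)$ can be computed, in polynomial time.

A \emph{random test} chooses independent uniform vectors $\alpha,\beta\in\F_q^{n'}$ and independent uniform scalars $\gamma_i\in\F_q$, and checks the equation
\begin{equation}
\label{eq:test}
 (\alpha^{\mathsf T}\xi)(\beta^{\mathsf T}\xi)=\alpha^{\mathsf T}\Xi\beta+\sum_i\gamma_ie_i(x).
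\end{equation}
This is a test in the sense of Section~\ref{sec:filter}.

\begin{lemma}
\label{lem:test}
Every valid point satisfies~\eqref{eq:test}.
Every fixed invalid point of $\F_q^N$ satisfies it with probability at most $3/4$.
\end{lemma}

\begin{proof}
The first claim is immediate.
Let $x$ be invalid.
If some $e_i(x)\ne0$, then for fixed $\alpha,\beta$ the right side is uniform, so the equation holds with probability $1/q\le1/2$.
Otherwise $\Delta=\xi\xi^{\mathsf T}-\Xi$ is nonzero, and the equation reads $\alpha^{\mathsf T}\Delta\beta=0$.
We have $\Delta\beta\ne0$ with probability at least $1-1/q$.
Given this, $\alpha^{\mathsf T}\Delta\beta\ne0$ with probability $1-1/q$.
So the equation fails with probability at least $1/4$.
\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Let $n$ be large enough that $R\le n/q$.
We choose the target and the distribution at random and bound the average success probability.
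Some fixed choice then satisfies the same bound.

\emph{The target.}
Encode a list $a_1,\dots,a_R\in\F_q^n$ as a message of $n^2$ bits.
Each coordinate $c\in\{0,\dots,q-1\}$ becomes a block of $c$ ones followed by $q-1-c$ zeros, and the result is padded with zeros.
A coordinate is the sum of the bits in its block.
Hence for each $s\in\F_q^n$ there are linear forms $\lambda_1,\dots,\lambda_R$ on $\F_q^N$ that read only the message coordinates and satisfy $\lambda_i(x)=\langle a_i,s\rangle$ whenever those coordinates encode $a_1,\dots,a_R$.
Put
\[
 d_s(x)=\Dec\big([\lambda_1(x)=1],\dots,[\lambda_R(x)=1]\big).
\]
Choose $s$ uniformly, generate a pair of keys, and draw independent random tests $t_1,\dots,t_r$ for the resulting circuit $V$.
The target is $f=d_s\prod_jt_j$, which has the form~\eqref{eq:target}.

\emph{The distribution.}
A point of $\Dc$ is generated as follows.
\begin{enumerate}
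\item Choose a uniform \emph{hidden bit} $b\in\{0,1\}$.
\item For each $i\le R$, call $O_s$ exactly $n$ times, and let $a_i$ be the first returned vector whose label is $b$. If there is none, put $a_i=0$.
\item Encode the list as a message $\mu$, compute a signature $\sigma$, and output $x(\mu,\sigma)$.
\end{enumerate}
Signing is stateless, so for fixed $s$ and fixed keys this gives independent samples from one distribution on $\{0,1\}^N$.
The distribution is supported on valid points and does not depend on the tests.

Suppose $s\ne0$.
Then the label $\langle a,s\rangle+e$ is uniform and independent of $e$.
So each search in step~2 fails with probability $(1-1/q)^n$.
When it succeeds, $\langle a_i,s\rangle=b-e$, where $e$ has the noise distribution.
The bit $[\langle a_i,s\rangle=1]$ then differs from $b$ with probability $\eta$ if $b=1$, and with probability $\eta/(q-1)$ if $b=0$.
Given $b$, the $R$ searches are independent.
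Therefore
\begin{equation}
\label{eq:decode}
 \Pr[d_s(x)\ne b]\le\delta+R(1-1/q)^n .
\end{equation}

We compare three experiments, run with the same random choices.
Let $\pi_i$ be the probability of success in Experiment~$i$.

\emph{Experiment 0} runs the predictor on $f$ and $\Dc$.
Examples and the challenge are valid, so by Lemma~\ref{lem:test} their labels are given by $d_s$.

\emph{Experiment 1} answers each valid query $x$ by $d_s(x)$ and each invalid query by $0$.
It is otherwise the same.
The two experiments have the same outcome unless some invalid query of Experiment~1 passes all $r$ tests.
Experiment~1 does not use the tests, so, given $s$ and the keys, its queries are independent of them.
By Lemma~\ref{lem:test} and a union bound,
\[
 \pi_0\le\pi_1+T(3/4)^r .
\]

\emph{Experiment 2} labels each example by its hidden bit, and declares success if the prediction equals the hidden bit of the challenge.
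If a query is valid and has the message of an earlier example, it is answered by the hidden bit of the first such example.
Every other query is answered by $0$.
Since $d_s$ depends only on the message, Experiments~1 and~2 have the same outcome unless one of these events occurs in Experiment~2:
\begin{enumerate}[label=(\roman*)]
\item for some example or for the challenge, $d_s(x)$ differs from the hidden bit;
\item some valid query has a message that occurs in no earlier example.
\end{enumerate}
By~\eqref{eq:decode}, event~(i) has probability at most $q^{-n}+(T+1)(\delta+R(1-1/q)^n)$.

For event~(ii), consider a forger that is given the verification key.
It chooses $s$ itself and simulates Experiment~2, calling its signing oracle whenever an example is requested.
At the first valid query with a new message, it stops and outputs the pair $(\mu,\sigma)$ recorded in that query.
This forger runs in polynomial time and succeeds whenever (ii) occurs.
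So (ii) has negligible probability, and $\pi_1\le\pi_2+(T+1)\delta+n^{-\omega(1)}$.

\emph{Bounding $\pi_2$.}
Experiment~2 uses $s$ only through calls to $O_s$, and it uses neither the decoder nor the tests.
So a polynomial-time distinguisher can generate the keys, run the experiment with its own oracle, and accept on success.
With the oracle $O_s$ it accepts with probability $\pi_2$.
With the uniform oracle, the distribution of the list in step~2 is the same for $b=0$ and $b=1$.
The hidden bit of the challenge is then independent of everything the predictor sees, and the distinguisher accepts with probability at most $1/2$.
By $\LPN_q(\eta)$, we get $\pi_2\le1/2+n^{-\omega(1)}$.
The three bounds together prove the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:gates}: gates from chief factors}
\label{app:gates}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
\emph{The factor.}
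Take a chief series of $G$ through $U$, with initial part $1=G_0<G_1<\dots<G_t=U$.
If $U$ acted trivially on $G_j/G_{j-1}$ for every $j\le t$, this part would be a central series of $U$, and $U$ would be nilpotent.
So there is a least $i\le t$ such that $U$ acts nontrivially on $G_i/G_{i-1}$.
Put $K=G_i\le U$, $L=G_{i-1}$ and $M=K/L$.
We write $M$ additively.
It is an irreducible module over some $\F_p$ under the action $\rho(g)(xL)=gxg^{-1}L$.
Let $C=\ker\rho$, so that $U\not\le C$.

\emph{Removing the dependence on $L$.}
The group $\rho(U)$ is nontrivial and normal in $\rho(G)$, so it is not a $p$-group.
Choose $u\in U$ such that the order of $\rho(u)$ is not a power of $p$.
Since $(\rho(u)-1)^{p^a}=\rho(u)^{p^a}-1\ne0$ for every $a$, the map $\rho(u)-1$ is not nilpotent.
The expression $\psi(X)=uXu^{-1}X^{-1}$ maps $K$ to $K$ and induces $\rho(u)-1$ on $M$.

Let $1\le j<i$, $x\in K$ and $l\in G_j$.
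By the choice of $i$, the element $l$ commutes modulo $G_{j-1}$ with all of $U$, and in particular with $u$ and $x$.
Hence
\[
 \psi(xl)\equiv\psi(x)\pmod{G_{j-1}}.
\]
Let $\varphi$ be the $(i-1)$-fold iterate of $\psi$, which is the identity if $i=1$.
Applying the congruence for $j=i-1,\dots,1$ shows that $\varphi$ is constant on each coset of $L$ in $K$.
Also $\varphi(1)=1$.
Choose $v\in K$ whose image $\bar v\in M$ is not killed by $(\rho(u)-1)^{i-1}$, and put $z=\varphi(v)$.
Then $\bar v\ne0$, $z\ne1$, and
\begin{equation}
\label{eq:clean}
 \varphi(x)=1\ \text{ for all }x\in L,\qquad \varphi(x)=z\ \text{ for all }x\in vL.
\end{equation}

\emph{Selectors.}
Call a family $(P(y))_{y\in G}$ of linear maps of $M$ \emph{realizable} if some expression $W(y,X)$ satisfies $W(y,x)\in K$ and $W(y,x)L=P(y)(xL)$ for all $y\in G$ and $x\in K$.
The constant family $\rho(g)$ is realized by $gXg^{-1}$, and the family $\rho(y)$ by $yXy^{-1}$.
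Sums of realizable families are realized by concatenation, and compositions by substitution for $X$.
Negatives are realizable too, since $-P=(p-1)P$.

Let $\mathcal A$ be the ring of sums of maps $\rho(g)$.
By irreducibility, $\mathcal A\bar x=M$ for every nonzero $\bar x\in M$.
Fix a set $Q$ of representatives of the cosets of $C$ in $G$.
For distinct $g,g'\in Q$, pick $\bar x\in M$ with $(\rho(g)-\rho(g'))\bar x\ne0$.
Then pick $a,a'\in\mathcal A$ with $a\bar v=\bar x$ and $a'(\rho(g)-\rho(g'))\bar x=\bar v$.
The realizable family
\[
 P_{g,g'}(y)=a'\,\big(\rho(y)-\rho(g')\big)\,a
\]
fixes $\bar v$ when $y\in gC$, and is the zero map when $y\in g'C$.
Let $P_g(y)$ be the composition, in any order, of the maps $P_{g,g'}(y)$ for $g'\in Q\setminus\{g\}$.
Then $P_g(y)$ fixes $\bar v$ when $y\in gC$, and is the zero map otherwise.
Let $W_g$ realize $P_g$, and let $c_0$ bound the lengths of these finitely many expressions.

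\emph{The truth table.}
For $(g_1,\dots,g_k)\in Q^k$, the expression
\[
 W_{g_1}\big(y_1,W_{g_2}(y_2,\dots,W_{g_k}(y_k,v)\dots)\big)
\]
has length at most $c_0^k$.
Its value lies in $vL$ if $y_j\in g_jC$ for every $j$, and in $L$ otherwise.
Concatenate these expressions over all tuples with $\Phi(g_1C,\dots,g_kC)=1$, taking the constant $1$ if there are none.
At most one tuple matches a given input.
So the value of the concatenation lies in $vL$ if $\Phi(y_1C,\dots,y_kC)=1$, and in $L$ otherwise.
Substitute it into $\varphi$.
By~\eqref{eq:clean} the result computes $z^{\Phi(y_1C,\dots,y_kC)}$, and its length is $O((|G|c_0)^k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The subgroup $U=\gamma_\infty(G)$ is not nilpotent.
Apply Lemma~\ref{lem:gate} to $G$ and $U$, obtaining $C$, $z$ and a constant $c_1$.
Since $U\not\le C$, the solvable group $H=G/C$ is not nilpotent.
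Apply the lemma again, with $H$ as both the group and the normal subgroup.
This gives a proper normal subgroup $C_2$ of $H$, an element $z_2\ne1$ of $H$, and a constant $c_2$.
The nontrivial solvable group $H/C_2$ maps onto $\F_q$ for some prime $q$.
Let $\chi$ be the composite map $G\to H\to H/C_2\to\F_q$, and fix $g_0\in G$ with $\chi(g_0)=1$.

Write $x_i=\chi(y_i)$.
An affine form $b_0+\sum_ib_ix_i$, with $0\le b_i<q$, is the image under $\chi$ of the word $g_0^{b_0}y_1^{b_1}\cdots y_N^{b_N}$.
This word has length at most $q(N+1)$.

Let $f=F(f_1,\dots,f_k)$, where each $f_j$ is a Boolean-valued function of $k$ affine forms; we add dummy arguments if necessary.
Since $\chi$ factors through $H/C_2$, the value $f_j(x)$ is determined by the images in $H/C_2$ of the $k$ corresponding words.
Take the expression over $H$ that the second application gives for this function, lift its constants to $G$, and substitute the words.
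We obtain an expression $B_j$ over $G$, of length at most $c_2^kq(N+1)$, such that
\[
 B_j(y)\,C=z_2^{\,f_j(x)}\qquad\text{for every }y\in G^N .
\]
Finally, take the expression that the first application gives for
$\Phi(h_1,\dots,h_k)=F([h_1=z_2],\dots,[h_k=z_2])$, and substitute $B_1,\dots,B_k$.
It computes $z^{f(x)}$ and has length at most $(c_1c_2)^kq(N+1)$.
\end{proof}

\section{Proofs for Section~\ref{sec:threshold}: solvable groups}
\label{app:threshold}

\subsection{The lower bound}

The majority of a list of bits is $1$ if more than half of them are $1$, and is $0$ otherwise.
It can differ from $b$ only if at least half of the bits differ from $b$.
For $k$ independent bits, each wrong with probability at most $\beta$, a union bound over subsets gives
\begin{equation}
\label{eq:majority}
 \Pr[\text{the majority is wrong}]\le2^k\beta^{k/2}.
\end{equation}

\begin{lemma}
\label{lem:twohard}
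Assume $\LPN_q(\eta)$ for some $\eta$, and let $N=N(n)$ be as in Theorem~\ref{thm:filter}.
For every predictor that runs in time polynomial in $n$, and all large $n$, there are a two-layer function on $\F_q^N$ of fan-in $3\lceil\log n\rceil$ and a distribution on $\{0,1\}^N$ for which the predictor is correct with probability at most $1/2+n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
One-way functions exist by Fact~\ref{fact:owf}.
Put $k=\lceil\log n\rceil$ and $R=r=k^2$.
Let $\Dec$ split its input into $k$ blocks of $k$ bits and return the majority of the block majorities.
Let $\theta=1/2-\eta$.
By Hoeffding's inequality, each block majority is wrong with probability at most $\exp(-2\theta^2k)$.
By~\eqref{eq:majority}, the decoder has error $\delta=2^k\exp(-\theta^2k^2)$.
Both $\delta$ and $(3/4)^r$ are negligible, so the bound of Theorem~\ref{thm:filter} is $1/2+n^{-\omega(1)}$.

Split the tests into $k$ blocks of $k$ as well.
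The target~\eqref{eq:target} is a function of $2k$ bits: the $k$ block majorities, and the $k$ conjunctions of a block of tests.
Each of these bits depends on at most $3k$ affine forms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fitting}]
Take $q$, $\chi$ and $z$ from Proposition~\ref{prop:two}.
Since $\chi$ maps onto an abelian group of order $q$, this prime divides $|G/G'|$.
Fix $g_0$ with $\chi(g_0)=1$.
There is a polynomial $S(n)$ such that, for every two-layer function $f$ on $\F_q^{N(n)}$ of fan-in $3\lceil\log n\rceil$, the function
\[
 \tilde f(y)=z^{f(\chi(y_1),\dots,\chi(y_N))}
\]
has an expression of length at most $S(n)$.

Suppose that expressions with values in $\{1,z\}$ have a weak predictor.
We run it with parameters $N(n)$ and $S(n)$ to predict $f$.
An example $(x,f(x))$ with $x\in\{0,1\}^N$ is passed on as $\big((g_0^{x_1},\dots,g_0^{x_N}),z^{f(x)}\big)$, and the challenge point is translated in the same way.
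A query $y\in G^N$ is answered with one query to $f$, at $(\chi(y_1),\dots,\chi(y_N))$.
We output $1$ exactly when the prediction is $z$.
This simulates the target $\tilde f$ exactly.
So, in time polynomial in $n$, we predict every such $f$ under every distribution on $\{0,1\}^N$ with probability at least $1/2+(N+S)^{-\kappa}$.
This contradicts Lemma~\ref{lem:twohard}.

For programs, replace each letter $y_i$ of the expression by the instruction $(i,1,g_0)$, and each constant $g$ by $(1,g,g)$.
The resulting program has the same length and computes $z^{f(x)}$ on $\{0,1\}^N$.
The same simulation applies, with no translation of the points.
\end{proof}

\subsection{The learnable side}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
(a) Let $\F$ be a finite splitting field for $G$ of characteristic $p$.
The normal $p$-subgroup $G'$ acts trivially on every irreducible $\F G$-module, so all these modules have dimension one.
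Hence the regular representation, of dimension $d=|G|$, is upper triangular in a suitable basis.

Let $P$ have length $S$.
The matrix of $P(x)$ is a product of $S$ triangular matrices, each depending on at most one variable.
An entry of this product is a sum over nondecreasing sequences of indices, of which there are at most $(S+1)^d$.
Each summand is a product of functions of single variables.
The matrices of the regular representation are linearly independent, so $g\mapsto[g\in A]$ is a linear combination of the $d^2$ matrix entries.
Thus $[P(x)\in A]$ has the form in Fact~\ref{fact:automata}, with $t\le d^2(S+1)^d$.

(b) We may assume $G\ne1$.
For each prime $p$ dividing $|G|$, let $K_p$ be the product of the Sylow subgroups of $G'$ for the primes other than $p$.
Then $K_p$ is normal in $G$, the group $(G/K_p)'$ is a $p$-group, and $\bigcap_pK_p=1$.
So $P(x)$ is determined by the constantly many indicators $[P(x)\in gK_p]$, each of which is learnable by~(a).

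Run one learner for each indicator, and answer its queries by evaluating $P$.
When all learners have a hypothesis, submit the function that returns the element of $G$ consistent with all of them, or $1$ if there is none.
At a counterexample, some indicator hypothesis is wrong.
One evaluation query finds such a hypothesis, and we pass the counterexample to its learner.
Each learner receives polynomially many counterexamples, so the procedure ends in polynomial time.
\end{proof}

\subsection{The threshold and the classification}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
For $w\le3$ the commutator subgroup of $S_w$ is a $3$-group, so Proposition~\ref{prop:easy}(a) applies.

The group $S_4$ has Fitting length three and $|S_4/S_4'|=2$.
By Theorem~\ref{thm:fitting} with $q=2$, programs over $S_4$ with values in $\{1,z\}$ are not weakly predictable, for some $z\ne1$.
These are also programs over $S_w$ for every $w\ge4$.
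Choose a state $j$ that $z$ moves, and accept when the product sends $j$ to $z(j)$.
For these programs, the Boolean output and the whole permutation determine each other.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classification}]
By Theorem~\ref{thm:fitting} and Proposition~\ref{prop:easy}(b), it suffices to exclude the case in which $\gamma_\infty(G)$ is nilpotent and $G'$ is not.
In that case $G'$ acts nontrivially on some chief factor $M$ of $G$, as in the first step of the proof of Lemma~\ref{lem:gate}.
A nilpotent normal subgroup acts trivially on every chief factor.
So the group $H$ that $G$ induces on $M$ is nilpotent and not abelian.
Hence $H$, and therefore $G$, has a non-abelian Sylow subgroup.

Let $p$ be the characteristic of $M$.
The nilpotent group $H$ acts faithfully and irreducibly on $M$, so $p$ does not divide $|H|$.
Since $H$ is not abelian, $\dim M\ge2$.
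Since $M$ acts trivially on itself, $|G|\ge|M|\,|H|$.
This is at least $9\cdot8=72$ for odd $p$, and at least $4\cdot27$ for $p=2$.
So $G$ satisfies neither hypothesis of the corollary.
\end{proof}

\section{Proofs for Section~\ref{sec:circuits}: modular circuits}
\label{app:circuits}

We use two standard representations \citep{BBR94,IKK22}.

\begin{lemma}
\label{lem:represent}
Let $p\ne q$ be primes.
\begin{enumerate}[label=(\alph*)]
\item Every function $\F_q^k\to\F_p$ is an $\F_p$-linear combination of the $q^{k+1}$ indicators $[\langle a,y\rangle=b]$, where $a\in\F_q^k$ and $b\in\F_q$.
\item Let $E$ be a power of $p$, and let $Z$ be the integer sum of a list of bits.
Every $\F_p$-valued function of $Z\bmod E$ is a polynomial over $\F_p$ in those bits, of degree less than $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every $y_0\in\F_q^k$,
\[
 \sum_{a\in\F_q^k}\big([\langle a,y-y_0\rangle=0]-[\langle a,y-y_0\rangle=1]\big)=q^k\,[y=y_0],
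\]
and $q^k$ is invertible modulo $p$.

(b) Let $E=p^b$.
By Lucas's theorem, digit $i$ of $Z$ in base $p$ is $\binom Z{p^i}\bmod p$.
This is the elementary symmetric polynomial of degree $p^i$ in the bits.
A function of the lowest $b$ digits is a polynomial of degree at most $p-1$ in each digit.
Its degree in the bits is therefore at most $\sum_{i<b}(p-1)p^i=E-1$.
\end{proof}

\begin{lemma}[The target in depth two]
\label{lem:depthtwo}
Let $p\ne q$ be primes dividing $m$.
Let $D\ge2$ be a power of $q$, let $E$ be a power of $p$, and let $r=DE-1$.
On $\{0,1\}^N$, every function of the form~\eqref{eq:target} is computed by a $\CC_2[m]$ circuit of size $O(NB)$, where
\[
 B=(N+1)^{2qD}\,p^{2qD+1}+(3q^3D)^E\,q^{R+1}
\]
and the implied constant depends only on $m$.
\end{lemma}

\begin{proof}
Write $d(x)$ for the decoder factor in~\eqref{eq:target}, and let $Z(x)=\sum_{j\le r}(1-t_j(x))$ be the number of failed tests.
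Define
\[
 P_q(x)=1-[\,D\mid Z(x)\,]\in\F_q,\qquad P_p(x)=1-d(x)\,[\,E\mid Z(x)\,]\in\F_p .
\]
We have $0\le Z<DE$, and $D$ and $E$ are coprime.
So $f(x)=1$ if and only if $P_q(x)=0$ and $P_p(x)=0$.

\emph{The function $P_q$.}
Over $\F_q$, each bit $1-t_j$ has the form $(\ell_1\ell_2-\ell_3)^{q-1}$, of degree at most $2(q-1)$ in $x$.
By Lemma~\ref{lem:represent}(b) for the prime $q$, the function $P_q$ is a polynomial in $x$ of degree at most $2qD$.
It has at most $(N+1)^{2qD}$ monomials, each depending on at most $2qD$ input bits.
View these bits as elements of $\F_p$, extend each monomial arbitrarily to non-Boolean arguments, and apply Lemma~\ref{lem:represent}(a) with the primes exchanged.
This writes $P_q$ as an $\F_q$-linear combination of at most $(N+1)^{2qD}p^{2qD+1}$ indicators of affine equations modulo $p$.

\emph{The function $P_p$.}
By Lemma~\ref{lem:represent}(b), $[E\mid Z]$ is a multilinear polynomial over $\F_p$ of degree less than $E$ in the $r$ bits $1-t_j$.
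It has at most $\sum_{i\le E}\binom{DE}i\le(3D)^E$ monomials.
The product of a monomial with $d(x)$ is a function of at most $3E+R$ affine forms over $\F_q$.
By Lemma~\ref{lem:represent}(a), $P_p$ is a constant plus an $\F_p$-linear combination of at most $(3D)^Eq^{3E+R+1}$ indicators of affine equations modulo $q$.

\emph{The circuit.}
An equation modulo $p$ or $q$ becomes an equivalent equation modulo $m$ when multiplied by $m/p$ or $m/q$, respectively.
So each of the at most $B$ indicators is one $\MOD_m$ gate with at most $mN$ wires.
The output gate checks
\[
 \frac mp\,P_p(x)+\frac mq\,P_q(x)\equiv0\pmod m,
\]
which is an affine equation modulo $m$ in those gates.
The subgroups of $\Z/m$ of orders $p$ and $q$ intersect trivially.
So the equation holds exactly when both $P_p(x)$ and $P_q(x)$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circuits}]
\emph{(a), the learnable cases.}
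A single $\MOD_m$ gate is a program over $\Z/m$ with an accepting set, so Proposition~\ref{prop:easy}(a) applies.
If $m$ is a power of a prime $p$, then by Lemma~\ref{lem:represent}(b) a circuit of depth $h$ computes a polynomial over $\F_p$ of degree at most $m^h$.
It has at most $(N+1)^{m^h}$ monomials, and Fact~\ref{fact:automata} applies.

\emph{(a), the hard cases.}
Let $p\ne q$ be a second prime dividing $m$.
Suppose that $\CC_2[m]$ has a weak predictor, with exponent $\kappa$.
One-way functions exist by Fact~\ref{fact:owf}, so we may fix $N=N(n)$ as in Theorem~\ref{thm:filter}.

Let $D\ge2$ be a constant power of $q$, to be chosen below.
Let $E$ be the least power of $p$ with $E\ge\sqrt D\log n$, so that $E<p\sqrt D\log n$ for $n\ge2$.
Put $r=DE-1$ and $R=\lceil\log n\rceil$, and let $\Dec$ be the majority.
The number $N$ is polynomial in $n$, and $\log(3q^3D)=O(\sqrt D)$.
So Lemma~\ref{lem:depthtwo} computes every target~\eqref{eq:target} in size at most $S=n^{c_1D}$, for an integer $c_1$ that does not depend on $D$ or $n$.
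Hence
\[
 T=(N+S)^\kappa\le n^{c_2D},
\]
for an integer $c_2$ that also does not depend on $D$ or $n$.

Now fix $D$ with $0.4\sqrt D\ge3c_2$, and then fix the constant $\eta=2^{-6c_2D-2}$.
Since $\log(4/3)>0.4$,
\[
 (3/4)^r\le\tfrac43\,n^{-0.4D^{3/2}}\le\tfrac43\,n^{-3c_2D}.
\]
By~\eqref{eq:majority}, the decoder has error $\delta=(2\sqrt\eta)^R\le n^{-3c_2D}$ at noise $\eta$.
With parameters $N$ and $S$, the predictor runs in time polynomial in $n$.
By Theorem~\ref{thm:filter}, on some target and distribution it is correct with probability at most
\[
 \tfrac12+4n^{-2c_2D}+n^{-\omega(1)} .
\]
For large $n$ this is less than $1/2+1/T$, a contradiction.
Since $\CC_h[m]$ contains $\CC_2[m]$ for $h\ge2$, part~(a) follows.

\emph{(b).}
Let $f=F(f_1,\dots,f_k)$ be a two-layer function over $\F_q$ of fan-in $k$.
By Lemma~\ref{lem:represent}(a), each bit $f_j$, viewed in $\F_p$, is a linear combination of at most $q^{k+1}$ gates $\MOD_q$.
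Extend $F$ arbitrarily to a function $\F_p^k\to\F_{p'}$.
By the same lemma, $F$ is an $\F_{p'}$-linear combination of at most $p^{k+1}$ indicators of affine equations modulo $p$ in $f_1,\dots,f_k$.
Each such indicator is one $\MOD_p$ gate applied to the $\MOD_q$ gates.
An output gate $\MOD_{p'}$ checks whether the combination equals $1$.
So $f$ has, on $\{0,1\}^N$, a $\MOD_{p'}\circ\MOD_p\circ\MOD_q$ circuit of size $2^{O(k)}N$.
For $k=3\lceil\log n\rceil$ this is polynomial in $n$, and a weak predictor would contradict Lemma~\ref{lem:twohard}.
\end{proof}

\end{document}
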